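# A Cube-Root Law for Counting Tasks in Continuous-Time Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counting task asks that at least $m$ of $M$ agents be in a region at every time. Under input bounds it may be that no agent can stay there, so the agents must take turns. We ask from which states this is possible. The agents are heterogeneous, deterministic, dynamically decoupled and input-affine. Each can pass within time $T$ between any two of its trajectories from a common initial state, and only visits lasting at least $\tau>0$ are counted. We define a barrier function through single-agent optimal control problems and prove that it determines the largest count that can be maintained forever up to $O\big((M(1+T/\tau))^{1/3}\big)$ agents. Time is not sampled and the region is not enlarged. This order is attained when $8\le T/\tau\le\sqrt M$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has error $o(M^{1/3})$, even for planar agents with affine dynamics. For controllable agents, the sustainable count equals the sum of the individual duty ratios up to the same error, and a loss of order $(M/\ln M)^{1/3}$ can occur.

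## I. Introduction

Many missions are stated as a head count, such as a number of drones over a site or a number of generators within an operating range. This form lets the agents relieve one another, and often they must: a fixed-wing drone cannot hover, and a battery has to be recharged. Feasibility then depends on whether departures can be matched by arrivals forever. This is a question about a control system whose dimension grows with the team.

*Counting temporal logics* express such missions, and synthesis methods exist for discrete models [1], [2]. Nilsson and Ozay [3] treat large collections of incrementally stable systems that fall into classes of nearly identical members. They sample time, quantize the state and adjust the regions by a margin. For heterogeneous agents, the classical tool is Lagrangian decomposition. With $n$ coupling constraints, it loses $O(n)$ agents by the Shapley–Folkman lemma [4]–[6], or $O(\sqrt{M\ln 2n})$ agents by independent rounding [7]. Neither bound applies directly to counting invariance, which has one constraint for every real $t\ge0$.

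Control barrier functions (CBFs) [8] work directly in continuous time. Ong et al. [9] enforce the exact counting set and leave the characterization of feasibility open. Mitsos, Haesaert and Liu [10] construct smooth CBFs for counting invariance and convergence from the $m$-th largest of the agents' barrier values. Their guarantees assume unbounded inputs and a nonvanishing control gradient, and they cover one prioritized task. These works do not determine the states from which a team with bounded inputs can sustain a count by taking turns.

In this paper, we determine these states up to an error of optimal order. We assume a recovery time $T$ (Def. II.1) and a minimum visit duration $\tau>0$ (Def. II.2).

- For $K$ simultaneous tasks, a barrier function built from single-agent problems is exact up to $O\big((KM(1+T/\tau))^{1/3}\big)$ agents (Thm. IV.2). This gives a safety filter and, for controllable agents, a fleet-sizing rule.
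- For one task, this order is attained throughout $8\le T/\tau\le\sqrt M$. For $T/\tau=8$, no polynomial-time method improves the order unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Thm. V.3).
- Up to a logarithmic factor, the loss persists for heterogeneous controllable agents, even if the initial state is chosen freely (Thm. V.5).

The barrier need not be differentiable, and the controller stores a plan instead of solving a pointwise quadratic program. Disturbances and collisions are not modeled.

The upper bound uses the partial coloring theorem of Lovett and Meka [11], dyadic decompositions as in the discrepancy of permutations [12], and bit-by-bit rounding [13]. Repeatedly cutting the pieces that remain fractional is an idea from necklace splitting [14]. The hardness proof follows Charikar, Newman and Nikolov [15] in amplifying a set-splitting gap. Here the gap must also survive changes of decision over time.

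Sec. II states the problem. Sec. III constructs the barrier and a rounding recursion, and Sec. IV proves the guarantees. Sec. V proves the lower bounds, and Sec. VI concludes.

## II. Preliminaries & Problem Formulation

**Notation.** We write $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean norm. The *variation* of a vector-valued function is the sum of the pointwise total variations of its components. The constants $c,c',c_0,c_1$ are positive and absolute.

### A. System model

Agent $i\in[M]$ obeys
$$\dot x_i=f_i(x_i)+G_i(x_i)u_i,\qquad x_i\in\mathcal X_i,\quad u_i\in\mathcal U_i. \tag{1}$$
Here $\mathcal X_i\subseteq\mathbb R^{n_x}$ is closed, $\mathcal U_i$ is compact and convex, and $f_i,G_i$ are locally Lipschitz with at most linear growth. The joint state is $\tilde x=(x_1,\dots,x_M)$.

A *trajectory* is a solution of (1) on $[0,\infty)$ with a measurable input. Let $\Xi_i(x_i)$ be the set of trajectories from $x_i$, assumed nonempty for each $x_i\in\mathcal X_i$. We use the standard fact that the trajectories starting in a compact set form a compact set under locally uniform convergence [16, Ch. 3].

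**Definition II.1.** The agents are *$T$-recoverable* if, for all $i$, $x_i$, $\xi,\xi'\in\Xi_i(x_i)$ and $t\ge0$, system (1) can be steered from $\xi(t)$ to $\xi'(t+T)$ in time exactly $T$. They are *$T$-controllable* if each agent can be steered between any two states of $\mathcal X_i$ in time exactly $T$.

Controllability implies recoverability. It holds, for example, if each agent can wait at a depot and can travel between the depot and any state, in either direction, within time $T/2$. Recoverability also permits uncontrollable components such as clocks.

### B. Counting tasks

Task $k\in[K]$ consists of a closed region $\mathcal C_k$, a demand $m_k\in[M]$ and a start time $t_k\ge0$. Regions may overlap. The case $t_k=0$ is counting invariance, and $t_k>0$ is counting convergence with a deadline. Put $\mathcal D=\{(k,t):t\ge t_k\}$.

**Definition II.2.** Let $\tau\ge0$. The *status* $s_k(\xi,t)$ is $1$ if some closed interval $I\ni t$ of length $\tau$ satisfies $\xi(I\cap[0,\infty))\subseteq\mathcal C_k$. Otherwise it is $0$. The *reserve* of the team is the integer
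$$S_\tau(\tilde x)=\max_{\xi_i\in\Xi_i(x_i)}\ \min_{(k,t)\in\mathcal D}\Big(\sum_{i=1}^M s_k(\xi_i,t)-m_k\Big).$$

Thus a visit counts if it lasts at least $\tau$ or is in progress at time $0$. The status depends only on the values of $\xi$ in $[t-\tau,t+\tau]$. It is upper semicontinuous in $\xi$, because $\mathcal C_k$ is closed and the witnessing intervals have a convergent subsequence.

Clearly $S_\tau\le S_0$. For invariance tasks, $\{S_0\ge0\}$ is the maximal safe set, and $\{S_\tau\ge0\}$ is a controlled invariant subset of it.

**Remark II.3.** Suppose that the whole set of states with at least $m$ agents in $\mathcal C$ is controlled invariant, and that every $\mathcal X_i$ meets both $\mathcal C$ and its complement. Place $M-m$ agents at fixed states outside $\mathcal C$. They remain outside for some time $\varepsilon>0$ under all inputs. Each of the other agents can therefore stay in $\mathcal C$ for time $\varepsilon$ from any of its states in $\mathcal C$, and hence forever. So the exact counting set is safe only when no handover is needed.

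### C. Problem formulation

**Problem II.4.** Approximate $S_\tau$ using only single-agent control problems, find trajectories that realize the approximation, and determine the smallest possible error.

## III. A Candidate Barrier for Counting Tasks

In Secs. III and IV, the agents are $T$-recoverable and $\tau>0$.

### A. Construction of the barrier

For a finitely supported probability distribution $\lambda$ on $\mathcal D$, define
$$V_i(x_i,\lambda)=\max_{\xi\in\Xi_i(x_i)}\sum_{(k,t)}\lambda(k,t)\,s_k(\xi,t),$$
$$H_\tau(\tilde x)=\inf_\lambda\Big[\sum_{i=1}^M V_i(x_i,\lambda)-\sum_{(k,t)}\lambda(k,t)\,m_k\Big]. \tag{2}$$
This is the Lagrangian dual of the reserve. The bracket is convex in $\lambda$, and each $V_i$ involves one agent.

A *plan* assigns to each agent a finitely supported distribution on $\Xi_i(x_i)$. Its *expected count* is $\bar N_k(t)=\sum_i\mathbb E\,s_k(\xi_i,t)$.

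**Lemma III.1.**
**(i)** Every plan satisfies $\inf_{\mathcal D}(\bar N_k(t)-m_k)\le H_\tau$. In particular, $S_\tau\le H_\tau$.
**(ii)** For every finite $F\subset\mathcal D$, some plan satisfies $\bar N_k(t)-m_k\ge H_\tau$ on $F$.

*Proof.* (i) The $\lambda$-average of $\bar N_k(t)-m_k$ is at most the bracket in (2).

(ii) Consider the game in which the maximizer picks the team's trajectories, the minimizer picks $(k,t)\in F$, and the payoff is $\sum_is_k(\xi_i,t)-m_k$. Only finitely many status patterns occur on $F$, so the minimax theorem applies. The value is at least $H_\tau$. Take the marginals of an optimal mixed strategy. ∎

It is not enough to draw one trajectory per agent from such distributions.

**Example III.2.** Suppose each agent has a periodic sortie that is counted for half of its period and leaves $\mathcal C$ during the other half. Uniformly random phases give an expected count of $M/2$ at every time. If the frequencies are rationally independent, however, Kronecker's theorem shows that every choice of phases leaves $\mathcal C$ empty at arbitrarily late times. ⋄

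Agents must therefore keep changing trajectories, and only a few of them should do so at once.

### B. Splicing and partial rounding

Divide time into *slots* $[n(T+2\tau),(n+1)(T+2\tau))$, $n\ge0$.

**Lemma III.3.** Given $\xi^0,\xi^1,\ldots\in\Xi_i(x_i)$, there is $\xi\in\Xi_i(x_i)$ that has the status of $\xi^n$ throughout slot $n$ whenever $n=0$ or $\xi^n=\xi^{n-1}$.

*Proof.* Follow $\xi^n$ in such slots. In any other slot, follow $\xi^{n-1}$ for time $\tau$, steer to $\xi^n$ in time $T$, and follow $\xi^n$ for the remaining time $\tau$. In a slot without a change, $\xi$ then agrees with $\xi^n$ on the slot and within distance $\tau$ of it. ∎

Every component of $\{t:s_k(\xi,t)=1\}$ that does not contain $0$ has length at least $\tau$. Hence $s_k(\xi,\cdot)$ has variation at most $2(T/\tau+2)+2$ on a closed slot. The difference of two status vectors $(s_1,\dots,s_K)$ therefore has variation at most
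$$r:=12K(1+T/\tau) \tag{3}$$
on each closed slot.

We use the following form of the partial coloring theorem.

**Theorem III.4** ([11, Thm. 4]). Let $g_1,g_2,\dots$ be finitely many vectors in $\mathbb R^N$, with thresholds $\beta_l\ge0$ satisfying $\sum_le^{-\beta_l^2/16}\le N/16$. For $y\in[-1,1]^N$ and $0<\delta<0.1$, there is $y'\in[-1,1]^N$ such that $|\langle y'-y,g_l\rangle|\le\beta_l\|g_l\|$ for all $l$, and $|y'_j|\ge1-\delta$ for at least $N/2$ indices $j$. A randomized algorithm finds $y'$ with probability at least $0.1$, in time polynomial in $N$, $1/\delta$ and the number of vectors.

The next lemma handles a continuum of times with an error independent of $N$.

**Lemma III.5.** Let $b_1,\dots,b_N:\mathbb R\to\{-1,0,1\}^K$ each have bounded support and variation at most $R$, where $R\ge1$. For every $y\in[-1,1]^N$ there is $y'\in[-1,1]^N$, with at least $N/2$ entries in $\{\pm1\}$, such that
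$$\Big|\sum_j(y_j'-y_j)\,b_{j,k}(t)\Big|\le c_0\sqrt R\qquad\text{for all }k,t.$$

*Proof.* For each $k$, the vector $(b_{j,k}(t))_j$ starts at zero, changes finitely often and returns to zero. Split the changes into unit changes of single coordinates, and concatenate over $k$. This gives a path $0=v_0,v_1,\dots,v_J$ in $\{-1,0,1\}^N$, with $J\le NR$, that contains all these vectors.

Let $p_0$ be the least integer with $2^{p_0}\ge64R$. For $0\le p\le p_0$, the *increments of level $p$* are $v_{q2^p}-v_{(q-1)2^p}$ with $1\le q\le J/2^p$. There are at most $2^{p_0-p}N/64$ of them. Each has $\ell_1$ norm at most $2^p$ and entries of size at most $2$, so its Euclidean norm is at most $2^{(p+1)/2}$.

Give level $p$ the threshold $\sqrt{32(p_0-p)}$. Thm. III.4 applies because $\frac N{64}\sum_{l\ge0}(2/e^2)^l\le N/16$. Every point $v$ of the path is a sum of increments of level $p_0$, whose threshold is zero, and at most one increment of each lower level. Thus
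$$|\langle y'-y,v\rangle|\le8\cdot2^{p_0/2}\sum_{l\ge1}\sqrt l\,2^{-l/2}=O(\sqrt R).$$
Take $\delta=1/(20N)$ and round the entries of size at least $1-\delta$ to $\pm1$. This adds at most $1$ to the error. ∎

### C. Recursion over time scales

If each of $N$ decisions is revised once in $\ell$ slots, staggering the revisions gives about $N/\ell$ per slot. Partial rounding over $\ell$ slots costs about $\sqrt{r\ell}$. The two costs balance at $(rN)^{1/3}$. The following recursion completes the rounding at the same order.

**Lemma III.6.** Let $a_1,\dots,a_N:[0,\infty)\to\{-1,0,1\}^K$ each have variation at most $r$ on every closed slot. Let $I_1,\dots,I_N$ be intervals of slot indices, finite or infinite, and let $y\in[-1,1]^N$. There are signs $\sigma_{j,n}\in\{\pm1\}$, $n\in I_j$, such that for every $n$, every $t$ in slot $n$ and every $k$,
$$\chi_n+\Big|\sum_{j:\,n\in I_j}(\sigma_{j,n}-y_j)\,a_{j,k}(t)\Big|\le c_1(rN)^{1/3}. \tag{4}$$
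Here $\chi_n$ counts the indices $j$ with $n-1,n\in I_j$ and $\sigma_{j,n}\ne\sigma_{j,n-1}$.

*Proof.* Put $D=(rN)^{1/3}$ and $c_1=4+48c_0$. We use induction on $N$. If $N^2\le r$, use a sign nearest to $y_j$ on all of $I_j$. The left side of (4) is then at most $N\le D$. Otherwise let
$$\ell=\lceil(N^2/r)^{1/3}\rceil\le2(N^2/r)^{1/3}.$$

*Cut.* Let $j'\in\{0,\dots,\ell-1\}$ be the residue of $j$ modulo $\ell$. For $e\ge-1$, *epoch $e$* consists of the nonempty pieces
$$I_j\cap[j'+e\ell,\ j'+(e+1)\ell),\qquad j\in[N].$$
Each piece starts with the value $y_j$. At most $\lceil N/\ell\rceil\le2D$ cuts fall at the start of any slot. Epoch $e$ lies in the slots $[e\ell,(e+2)\ell)$, so each slot meets at most two epochs.

*Round.* Treat each epoch separately. Restricted to a piece and extended by zero, $a_j$ has variation at most $r\ell+2K\le2r\ell\le4D^2$. Apply Lemma III.5 six times, each time to the pieces whose values are not yet $\pm1$. The total error is at most $12c_0D$, and at most $N/64$ pieces remain fractional. Every other piece uses its value as a constant sign.

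*Recurse.* Apply the induction hypothesis to the fractional pieces of the epoch, with their new values. Their contribution to (4) is at most $c_1(rN/64)^{1/3}=c_1D/4$.

Signs change only at cuts or inside the pieces treated recursively. The left side of (4) is therefore at most
$$2D+2\,(12c_0D+c_1D/4)=c_1D.\qquad∎$$

### D. Complexity analysis

For $\Theta>\max_kt_k$, let $\mathcal D_\Theta=\{(k,t)\in\mathcal D:t\le\Theta\}$, equipped with Lebesgue measure in $t$. Let $H_\tau^\Theta$ be (2) with $\lambda$ supported in $\mathcal D_\Theta$. A *solver call* maximizes $\int_{\mathcal D_\Theta}w(k,t)\,s_k(\xi,t)$ for one agent and a piecewise constant probability density $w$.

**Proposition III.7.**
**(i)** If the agents are $T$-controllable and $\Theta=\max_kt_k+2M(T+2\tau)$, then $H_\tau\le H^\Theta_\tau\le H_\tau+1$.
**(ii)** For $0<\delta<K\Theta$, a total of $Q=\lceil2M^2\ln(K\Theta/\delta)\rceil$ solver calls per agent produces a plan with $\bar N_k(t)-m_k\ge H_\tau-1$ on $\mathcal D_\Theta$, outside a set of measure at most $\delta$.

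*Proof.* (i) Only the second inequality needs proof. Put $\bar t=\max_kt_k$ and $P=M(T+2\tau)$, and fix $\lambda$. Let $F$ consist of the points of $\mathcal D_\Theta$ obtained from the support of $\lambda$ by time shifts in $P\mathbb Z$. As in Lemma III.1(ii), some plan has expected count at least $m_k+H^\Theta_\tau$ on $F$.

Each agent draws $\xi$ from this plan and, independently, a uniform $j\in[M]$. It first follows $\xi$. For each $e\ge1$, it passes from $\xi(t-(e-1)P)$ to $\xi(t-eP)$ during the $j$-th of the $M$ equal parts of $[\bar t+eP,\bar t+(e+1)P)$. Controllability allows this to be done as in Lemma III.3.

At a point of the support of $\lambda$, the new expected count is at least $1-1/M$ times the smallest old expected count of the same task on $F$. Counts are at most $M$, so the loss is at most $1$. Hence the bracket in (2) is at least $H_\tau^\Theta-1$.

(ii) We use multiplicative weights [17] with $\mu=M^{-2}$. In round $l$, take $w_l\propto\exp(-\mu\sum_{l'<l}g_{l'})$, call the solvers, and set $g_l=\sum_is_k(\xi_i^l,t)-m_k\in[-M,M]$.

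Statuses have uniformly bounded variation on $[0,\Theta]$, so Riemann sums for $\int w_ls_k$ converge uniformly over trajectories. Hence $\int w_lg_l\ge H_\tau$. Hoeffding's lemma, applied in each round, gives
$$\int e^{-\mu\sum_lg_l}\le K\Theta\,e^{-\mu QH_\tau+Q\mu^2M^2/2}.$$
So the set where $Q^{-1}\sum_lg_l<H_\tau-1$ has measure at most $K\Theta e^{-Q/(2M^2)}\le\delta$. Mix the $Q$ rounds uniformly. ∎

The recursion of Lemma III.6 has depth $O(\log N)$, and a slot takes part in at most $2^j$ calls at depth $j$. On a finite horizon it therefore runs in randomized time polynomial in $N$, $r$ and the number of slots, given the entry and exit times.

## IV. Controller Synthesis

We first show that actual trajectories can track the expected count of any plan, uniformly for all time. Define
$$\Delta:=1+3c_1(rM)^{1/3}\le c\,\big(KM(1+T/\tau)\big)^{1/3}. \tag{5}$$

**Proposition IV.1.** For every plan there are $\xi_i\in\Xi_i(x_i)$ such that
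$$\Big|\sum_is_k(\xi_i,t)-\bar N_k(t)\Big|\le\Delta\qquad\text{for all }k\text{ and all }t\ge0.$$

*Proof.* Suppose each agent uses at most $Q$ trajectories. Round the probabilities to multiples of $2^{-q_0}$, where $q_0=\lceil\log_2(MQ)\rceil$. This changes $\bar N$ by at most $1$. Each agent now has a list of $2^{q_0}$ equally likely trajectories.

We halve the lists repeatedly. Given lists of length $2^{q+1}$, pair the entries within each list. This gives $N=M2^q$ pairs $(\xi_j^+,\xi_j^-)$. Apply Lemma III.6 with
$$a_{j,k}=s_k(\xi_j^+,\cdot)-s_k(\xi_j^-,\cdot),\qquad y=0,$$
and with every $I_j$ containing all slots. Use Lemma III.3 to splice each pair into one trajectory $\xi_j$ according to the signs $\sigma_{j,n}$. Unless pair $j$ changes sign at slot $n$, its status in that slot is
$$s_k(\xi_j,t)=\tfrac12\big(s_k(\xi_j^+,t)+s_k(\xi_j^-,t)\big)+\tfrac12\sigma_{j,n}a_{j,k}(t).$$
If it does change sign, the two sides differ by at most $1$.

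Replace each pair by its splice, with probability $2^{-q}$. By (4), the expected count changes by at most
$$2^{-q}c_1(rM2^q)^{1/3}=2^{-2q/3}c_1(rM)^{1/3}.$$
After the step $q=0$, each agent has a single trajectory. The claim follows from $\sum_{q\ge0}2^{-2q/3}<3$. ∎

The lists have length at most $2MQ$. On a finite horizon, this construction therefore needs only polynomially many steering maneuvers and arithmetic operations.

**Theorem IV.2.** Let the agents (1) be $T$-recoverable, let $\tau>0$, and let $\Delta$ be given by (5).

**(i) Feasibility.** For every joint state,
$$H_\tau(\tilde x)-\Delta\le S_\tau(\tilde x)\le H_\tau(\tilde x).$$
With visits counted as in Def. II.2, all tasks can thus be met together if $H_\tau\ge\Delta$, and they cannot if $H_\tau<0$.

**(ii) Safety filter.** Suppose that all $t_k=0$ and $H_\tau(\tilde x(0))\ge\Delta$. Follow any nominal trajectories until $t^*=\inf\{t:H_\tau(\tilde x(t))<\Delta\}$. Then switch to the trajectories given by (i) at $\tilde x(t^*)$. This keeps at least $m_k$ agents in $\mathcal C_k$ for all $k$ and $t$. It does not switch while the nominal motion keeps $S_\tau\ge\Delta$.

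**(iii) Fleet sizing.** Let $K=1$ and let the agents be $T$-controllable. Define the *duty ratio*
$$\rho_i=\limsup_{\Theta\to\infty}\ \sup_\xi\frac1\Theta\int_0^\Theta s_1(\xi,t)\,dt,$$
where $\xi$ ranges over all trajectories of agent $i$. Every demand $m_1\le\sum_i\rho_i-\Delta$ can be met from every initial state, with $t_1=T+\tau$. No demand $m_1>\sum_i\rho_i$ can be met, for any initial state and start time.

*Proof.* (i) The upper bound is Lemma III.1(i). For finite $F\subset\mathcal D$, let $E_F\subseteq\prod_i\Xi_i(x_i)$ consist of the team trajectories with
$$\sum_is_k(\xi_i,t)-m_k\ge H_\tau-\Delta\quad\text{on }F.$$
This set is nonempty by Lemma III.1(ii) and Prop. IV.1. It is closed by upper semicontinuity of the status. Since $E_F\cap E_{F'}=E_{F\cup F'}$, compactness gives a team trajectory in every $E_F$.

(ii) Compactness of trajectories and upper semicontinuity of the status make each $V_i(\cdot,\lambda)$ upper semicontinuous. The same then holds for $H_\tau$. Hence $H_\tau(\tilde x(t))\ge\Delta$ up to and including a finite $t^*$. By (i), the counts hold at these states and can be maintained from $\tilde x(t^*)$. The last claim follows from $S_\tau\le H_\tau$.

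(iii) Let $\lambda$ be supported at times in $[T+\tau,t']$. Take any trajectory $\xi$ of agent $i$ and a uniform $v\in[0,\Theta]$. Steer the agent from $x_i$ to $\xi(v+T)$ in time $T$, and then follow $\xi(v+\cdot)$. Its status at $t\ge T+\tau$ is $s_1(\xi,v+t)$. Averaging over $v$ gives
$$V_i(x_i,\lambda)\ge\frac1\Theta\int_0^\Theta s_1(\xi,t)\,dt-\frac{t'}\Theta.$$
Thus $V_i\ge\rho_i$ and $H_\tau\ge\sum_i\rho_i-m_1$, and (i) applies. The converse follows by averaging the count over time. ∎

## V. Lower Bounds

In this section $K=1$. We take $\tau=1/2$, which can be arranged by rescaling time.

### A. Sharpness and computational hardness

Let $L$ be even. Let $\mathcal Q$ be a family of nonempty subsets of $[L]$, each of size at most $4$. Suppose it is partitioned into $b$ classes, each consisting of disjoint sets whose union has even size.

A signing $\sigma\in\{\pm1\}^L$ *splits* a set $Q$ if $\sum_{i\in Q}\sigma_i=0$. The family is *splittable* if one signing splits all its sets. It is *$\gamma$-unsplittable* if every signing leaves at least $\gamma L$ sets unsplit.

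We run $W=bBL$ rounds that use the classes cyclically. In round $n$, each set $Q$ of the current class receives an independent uniform sign $\omega_{n,Q}$. For the other sets, put $\omega_{n,Q}=0$. Define $a_n\in\{-1,0,1\}^L$ by $a_{n,i}=\sum_{Q\ni i}\omega_{n,Q}$.

**Lemma V.1.** There are $B\in\mathbb N$ and $A,\eta>0$, depending only on $b$ and $\gamma$, such that the following holds with probability at least $2/3$ when $\mathcal Q$ is $\gamma$-unsplittable. For every sequence $\sigma_1,\dots,\sigma_W\in\{\pm1\}^L$ with $\chi$ coordinate changes in total, there is $w\in\{1,2\}^W$ with
$$\sum_nw_n\langle a_n,\sigma_n\rangle\ge\eta W\sqrt L-A\sqrt L\,\chi. \tag{6}$$

*Proof.* *Constant signings.* Fix $\sigma_1$, and put $Y_n=\langle a_n,\sigma_1\rangle$ and $\Phi=\sum_n(Y_n+(Y_n)_+)$. Some class has at least $\gamma L/b$ unsplit sets. In its $W/b$ rounds, $Y_n$ is a Rademacher sum of variance at least $\gamma L/b$.

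Such sums satisfy $\mathbb EY^4\le3(\mathbb EY^2)^2$, so Hölder's inequality and symmetry give $\mathbb EY_+\ge\frac14(\mathbb EY^2)^{1/2}$. Hence
$$\mathbb E\Phi\ge3\eta W\sqrt L,\qquad\eta:=\frac{\sqrt\gamma}{12b^{3/2}}.$$
There are at most $WL$ random signs, and each changes $\Phi$ by at most $16$. The bounded differences inequality [18] gives
$$\Pr[\Phi<2\eta W\sqrt L]\le e^{-\eta^2W/128}.$$
Choose $B\ge384/\eta^2$. With probability at least $5/6$, all $2^L$ signings $\sigma_1$ then have $\Phi\ge2\eta W\sqrt L$. Note that $\Phi=\sum_nw_nY_n$, where $w_n=2$ if $Y_n>0$ and $w_n=1$ otherwise.

*Changes of sign.* Fix any $w\in\{1,2\}^W$ and put $\Lambda=A'\sqrt L$, with $A'\ge2$ to be chosen. The walks $Z^Q_n=\sum_{l\le n}w_l\omega_{l,Q}$ are independent and have steps of size at most $2$. Starting from time $0$, mark each time at which $Z^Q$ has moved by at least $\Lambda$ since the previous mark. Let $J_Q$ be the number of marks in $[W]$.

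The maximal form of Hoeffding's inequality, applied after each mark, gives
$$\Pr[J_Q\ge j]\le p^j,\qquad p=2e^{-\Lambda^2/(8W)}=2e^{-A'^2/(8bB)}.$$
Since $|\mathcal Q|\le W$, there are at most $2^{W+j}$ ways to distribute $j$ marks among the sets. Thus $\Pr[\sum_QJ_Q\ge j]\le2^W(2p)^j$. For $j=\lceil\eta W/(16A')\rceil$ and $A'$ large in terms of $b$ and $\gamma$, this is at most
$$2^We^{-\eta A'W/(256bB)}\le2^{-W}/6.$$
So with probability at least $5/6$, we have $\sum_QJ_Q\le\eta W/(16A')$ for all $w$.

Suppose coordinate $i$ changes $\chi_i$ times. Then $\sigma_{n,i}-\sigma_{1,i}$ equals $-2\sigma_{1,i}$ on at most $\chi_i$ disjoint intervals and vanishes elsewhere. The walk $Z^Q$ stays within $\Lambda$ of its last marked value, and consecutive marked values differ by at most $2\Lambda$. Its increments over these intervals therefore have total size at most $2\Lambda(J_Q+\chi_i)$.

Sum over $Q$ and $i\in Q$. Each set has at most four elements and each element lies in at most $b$ sets, so
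$$\Big|\sum_nw_n\langle a_n,\sigma_n-\sigma_1\rangle\Big|\le16\Lambda\sum_QJ_Q+4b\Lambda\chi\le\eta W\sqrt L+4bA'\sqrt L\,\chi.$$
The two events together give (6) with $A=4bA'$. ∎

We now turn the rounds into a counting task. Let $T\ge4$, $d\ge2$ and $M\ge dL$. Agent $i$ moves in its own corridor of the plane:
$$\dot\theta=1,\qquad\dot z=u,\qquad|u|\le2/T,\qquad|z-3i|\le1. \tag{7}$$
It starts at $(0,3i)$. These agents are $T$-recoverable. Each corridor has two *lanes*, given by $\pm(z-3i)\ge1/2$.

Form $d$ groups of $L$ agents, each indexed by $[L]$. In round $n$, group $g\in[d]$ is *tested* at time
$$t_{n,g}=T+n+(g-1)/d.$$
The region $\mathcal C$ consists of the corridors for $\theta\le T$ and the lanes for $\theta\ge T$, with the following *closures* removed on $|\theta-t_{n,g}|<1/(4d)$:

- If $a_{n,i}\ne0$, member $i$ of group $g$ has lane $a_{n,i}$ closed.
- Half of the members with $a_{n,i}=0$ have both lanes closed.

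Agents outside the groups have no closures. The task is $m_1=M-L/2$ with $t_1=0$.

Continuous time allows $d$ tests per unit time, although each agent meets at most one closure per round. A lane change can help the agent's own group, but it removes the agent from the count during many tests of other groups.

**Lemma V.2.** This instance has $H_\tau\ge0$. If $\mathcal Q$ is splittable, then $S_\tau\ge0$. If the event of Lemma V.1 holds and $Td\ge4A\sqrt L$, then $S_0\le-\eta\sqrt L/4$.

*Proof.* An agent that enters one lane at once and keeps it has status $1$ except in closures, since its visits last at least $3/4$. Closures of different tests do not overlap in time. If lanes are chosen uniformly, the expected number of absent agents is $L/2$ during closures and $0$ otherwise. Lemma III.1(i) gives $H_\tau\ge0$. If every group chooses its lanes by a splitting signing, these numbers are exact, so $S_\tau\ge0$.

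Now consider arbitrary trajectories. For member $i$ of group $g$, let $\sigma^g_{n,i}$ be the lane it occupied last during $[T+1,t_{n,g}]$. If there is none, use the first lane it occupies later, or $+1$ if it never occupies one. The agent is absent at the test whenever $\sigma^g_{n,i}=a_{n,i}$. So at least $L/2+\frac12\langle a_n,\sigma^g_n\rangle$ members of group $g$ are absent at $t_{n,g}$.

Let $\chi_g$ be the number of sign changes in group $g$. Each change requires a separate crossing between the lanes within $[T+1,T+W+1)$. A crossing keeps the agent outside $\mathcal C$ for an open interval of length at least $T/2$. This interval contains at least $(T/2-1)(d-1)\ge Td/8$ tests of other groups.

Let $O_{n,g}$ be the total number of absent agents at $t_{n,g}$, and take the weights $w^g$ from (6). Since all weights are at least $1$,
$$\sum_{n,g}w^g_n\Big(O_{n,g}-\frac L2\Big)\ge\sum_g\Big(\frac{\eta W\sqrt L}2-\frac{A\sqrt L}2\chi_g+\frac{Td}8\chi_g\Big)\ge\frac{\eta dW\sqrt L}2.$$
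The weights sum to at most $2dW$. Hence some test has $O_{n,g}\ge L/2+\eta\sqrt L/4$. ∎

**Theorem V.3.** There are absolute constants $c'>0$ and $M_0$ with the following properties.

**(i)** For $M\ge M_0$ and $8\le T/\tau\le\sqrt M$, there are $T$-recoverable agents, a counting invariance task and an initial state with
$$H_\tau-S_\tau\ge H_\tau-S_0\ge c'(MT/\tau)^{1/3}.$$

**(ii)** Consider the agents (7) with $T=4$ and $\tau=1/2$, and a region given as a list of rational rectangles, possibly unbounded. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $S_\tau$, or $S_0$, within additive error $c'M^{1/3}$.

*Proof.* In both parts take $d=\lceil4A\sqrt L/T\rceil+1$, so that $dL\le2L+4AL^{3/2}/T$.

(i) Let $\mathcal Q$ consist of all singletons, so $b=\gamma=1$. Let $L$ be the largest even integer not exceeding $\kappa(MT)^{2/3}$. Since $(MT)^{2/3}\le M$, a small absolute constant $\kappa$ ensures
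$$dL\le(2\kappa+4A\kappa^{3/2})M\le M.$$
For large $M$, Lemmas V.1 and V.2 give a gap of $\eta\sqrt L/4$, which has the stated order.

(ii) We use the following result of Guruswami [19], in the form of [20, Lemma 3.2]. There is $\gamma_0>0$ such that, for families of four-element sets in which each element occurs at most three times, it is NP-hard to distinguish splittable families from those where every signing leaves at least a fraction $\gamma_0$ of the sets unsplit.

Delete unused elements, and add at most one element to make $L$ even. There are at least $L/8$ sets, so the negative instances are $(\gamma_0/8)$-unsplittable. Each set meets at most eight others, so greedy coloring gives $b=9$ classes.

Build the random instance with $M=dL=O(L^{3/2})$. It has polynomial size. A positive instance always has $S_0\ge S_\tau\ge0$. With probability at least $2/3$, a negative instance has
$$S_\tau\le S_0\le-\eta\sqrt L/4\le-3c'M^{1/3},$$
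provided $c'$ is small enough. An approximation within $c'M^{1/3}$ distinguishes the two cases. ∎

**Remark V.4.** Without a bound on $T/\tau$, the gap can be $M/2$. Test all agents together at $2^M$ consecutive integer times, closing one lane per agent and running through all lane patterns. If $T>2^{M+1}$, no agent can use both lanes during the tests. At one test all agents are therefore absent, while random lanes keep the expected count at least $M/2$.

### B. Controllable agents

The agents (7) cannot choose their position along the corridor. The exponent $1/3$ persists when they can.

**Theorem V.5.** For every sufficiently large $M$, there are $M$ heterogeneous $5$-controllable agents and a region $\mathcal C$ with the following property. Along every team trajectory, there are arbitrarily late times at which fewer than
$$\sum_i\rho_i-c'(M/\ln M)^{1/3}$$
agents are in $\mathcal C$. Here the duty ratios are taken with $\tau=1/2$.

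*Proof.* Let $d$ be the least positive multiple of $4$ for which $L:=M/d\le(M/(3\ln M))^{2/3}$. Put
$$W=\lceil1000L\ln M\rceil,\qquad D=\sqrt L/2000.$$
Then $D$ has order $(M/\ln M)^{1/3}$.

*Construction.* Each agent moves on its own cylinder $(\mathbb R/\mathbb Z)\times[0,2]$, and the cylinders are embedded disjointly in $\mathbb R^3$. The dynamics are
$$\dot\theta=\frac1{2W}+(z-1)_+u_1,\qquad\dot z=u_2,\qquad|u_1|,|u_2|\le1.$$
An agent can climb to $z=2$ in two time units, adjust $\theta$ in one, and descend in two. So it is $5$-controllable.

Divide each circle into $2W$ equal *cells*, and each cell into $d$ equal subcells. In every cell of every agent, independently choose a uniform open subcell in the first half of the cell, and call it a *hole*. Let $\mathcal C$ consist of the states with $z\le1/2$ and $\theta$ outside the holes.

An agent that keeps $z=0$ makes visits of length at least $1/2$ and is absent for a fraction $1/d$ of the time. Thus $\sum_i\rho_i\ge M-L$. It suffices to find holes for which no trajectory has at most $L+D$ absent agents throughout a time window of length $W$.

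*Few changes of phase.* Suppose such a trajectory and window exist. A *pass* of an agent is a maximal interval of the window on which $z\le1$ and which contains a time with $z\le1/2$. The phase $\theta-t/(2W)$ is constant during a pass. Call the transition between consecutive passes a *jump*. Each jump lies in a separate open interval of length at least $1$ on which $z>1/2$. Let $J$ be the total number of jumps.

Extend each agent's passes to a partition of the window, and define a *virtual agent* that uses the phase of the corresponding pass. If there is no pass, use any constant phase. Whenever the virtual agent is in a hole, the real agent is absent.

Take $Wd$ sample times in the window, spaced by $1/d$, at which no virtual agent is on a subcell boundary. Let $N_j\le L+D$ count the virtual agents in holes at sample $j$. A run of $n$ samples at constant phase covers at least $n/d-2$ whole cells, so
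$$\sum_jN_j\ge MW-2(M+J). \tag{8}$$
Each jump makes the real agent absent at $d-1$ consecutive samples. At most four of these are virtual holes. Counting all absences at the samples gives
$$MW-2(M+J)+(d-5)J\le Wd(L+D).$$
For large $M$, it follows that $J\le2WD+4L\le M/2$.

*Union bound.* The sampled virtual motion is described by the initial subcells and, for each jump, an agent, a sample and a new subcell. For large $M$, there are at most $M^{5M}$ descriptions with $J\le M/2$. Fix one. We bound the probability, over the holes, that $N_j\le L+D$ for all $j$.

At least $M/2$ agents do not jump. There are two ways to pair cyclically consecutive samples. In one of them, at least $M/4$ of these agents enter their cells at the first sample of a pair. Call the holes in the whole cells traversed by those agents *free*. There are at least $M(W-1)/4\ge LWd/8$ free holes, each met exactly once.

Reveal all other holes, and reveal the pair in which each free hole is met. Since $d/2$ is even, the free holes then choose between the two samples of their pairs by independent fair coins.

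For each of the $Wd/2$ pairs $\{j,j'\}$, the *slack* $2L+2D-N_j-N_{j'}$ is now known. We may assume that all slacks are nonnegative, since otherwise the conditional probability is zero. We make two counts.

- Each pair has at most $4L$ free holes. The pairs with fewer than $L/8$ free holes contain at most $LWd/16$ of them. Hence at least $Wd/64$ pairs have at least $L/8$ free holes.
- By (8), the slacks sum to at most $WdD+3M\le2WdD$. Hence at most $Wd/128$ pairs have slack above $256D$.

So at least $Wd/128$ pairs have at least $L/8$ free holes and slack at most $256D$. In such a pair, the two constraints confine a binomial variable to an interval of length at most $256D$. Every point probability of $\mathrm{Bin}(n,1/2)$ is at most $n^{-1/2}$. For large $M$, the pair therefore meets its constraints with probability at most
$$(256D+1)\sqrt{8/L}\le1/2.$$
The pairs are conditionally independent, so the description succeeds with probability at most $2^{-Wd/128}\le M^{-5.4M}$. By the union bound, some choice of holes defeats every description. ∎

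## VI. Conclusion

For recoverable agents with a minimum visit duration, single-agent optimal control problems determine the feasibility of continuous-time counting tasks up to $O(M^{1/3})$ agents, when $K$ and $T/\tau$ are fixed. This order is attained, and no polynomial-time method improves it in general unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For heterogeneous controllable agents, the upper and lower bounds differ by a factor $(\ln M)^{1/3}$. The exponent for identical controllable agents in a shared workspace remains open, as does the extension of the cube-root law to disturbances and collision constraints.
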